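# Performance limits of $p$-norm event triggering with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister and Allgöwer showed that the performance of level-triggered sampling for an $n$-dimensional integrator depends on the $p$-norm in the triggering condition. We study how much of this dependence remains when the constant threshold is replaced by an arbitrary causal rule that sees the noise-free $p$-norm signal since the last event. Under continuous monitoring and for $n\ge2$, the gain $2/(n+2)$ of Euclidean triggering over periodic control can be recovered if and only if $1<p<\infty$. For the maximum norm, the best possible gain has the exact order $(\ln n)^3/n^2$. The recovery requires fast monitoring. For fixed $2<p<\infty$ and $n\to\infty$, a rule with $m=o(n)$ equidistant readings per mean inter-event time obtains at most an explicit share $\eta_p<1$ of the Euclidean gain. This share is attained if $m\to\infty$, and it is exceeded as soon as $m$ is proportional to $n$.

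**Index Terms:** Event-triggered control, dynamic triggering, sampled-data control, fundamental limits.

## I. Introduction

An event-based controller decides from measurements when to sample, so its advantage over periodic control depends on what the trigger can measure. The standard benchmark for this advantage is the noisy integrator with impulsive resets. In the scalar case, level-triggered sampling reduces the cost to one third of the periodic cost at the same average rate [1]. In dimension $n$, a threshold on the Euclidean norm is optimal and saves the fraction $2/(n+2)$ of the periodic cost [2, Paper II], [3].

Goldenshluger and Mirkin suggested that other $p$-norms might perform equally well [3, Rem. 1]. Meister and Allgöwer [4] disproved this by showing that a threshold on the maximum norm loses even against periodic control in large dimensions. Their simulations indicate the same for $p=8$, and a corresponding result for consensus is given in [5]. These results concern constant thresholds. Triggers with internal states are also widely used [6], [7], and such a trigger could process the whole history of the norm. It is thus not clear whether the loss found in [4] is due to the norm or to the way it is used.

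In this work, we optimize over all causal rules that observe the $p$-norm and restart at each event. We obtain three results.

1. Under continuous noise-free monitoring and for $n\ge 2$, the loss against Euclidean triggering can be removed exactly when $1<p<\infty$ (Theorem 1).
2. For the maximum norm, the optimal gain over periodic control has order $(\ln n)^3/n^2$ (Theorem 2). In large dimensions, a better rule therefore reverses the inequality in [4, Thm. 1], but no rule retains a constant share of the Euclidean gain.
3. For fixed $2<p<\infty$ and a growing number $m=o(n)$ of equidistant readings per mean inter-event time, we determine the optimal asymptotic share $\eta_p$ of the Euclidean gain (Theorem 3). For $p=8$, it is about $20\%$. The condition $m=o(n)$ is sharp.

Our proofs adapt several known ideas. Iterated quadratic variations are a classical tool for identifying the filtrations of Brownian functionals, see [8] and the related work [9]. Conditioning on the paths that form an envelope is the principle behind the hull estimators in [10]. Gaussian integration by parts has been used to analyze the information in discretely observed diffusions in [11]. The main technical step here is Lemma 5, which bounds what nonlinear processing of $m$ readings can extract, uniformly in the dimension.

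Section II formulates the problem, and Section III contains the analysis. We evaluate the constant $\eta_p$ in Section IV and conclude in Section V.

## II. Setup and Problem Formulation

As in [4], consider
$$\mathrm dx(t)=u(t)\,\mathrm dt+\mathrm dv(t),\qquad x(0)=0,$$
where $v$ is a standard Wiener process in $\mathbb R^n$ and the impulsive input $u$ resets the state to zero at each event. The cost $J$ is the long-run average of $\mathbb E[\|x(t)\|_2^2]$.

All rules restart at each event. A rule is therefore described by a stopping time $\tau$ of $v$ with $0<\mathbb E[\tau]<\infty$. With $S(t):=\|v(t)\|_2^2$, we have [4, Lem. 1, Prop. 1]
$$J(\tau)=\frac{Q(\tau)}{\mathbb E[\tau]},\qquad Q(\tau):=\mathbb E\Big[\int_0^\tau S(t)\,\mathrm dt\Big],\qquad J_{\rm per}(T)=\frac{nT}2,$$
where $J_{\rm per}(T)$ is the cost of sampling with period $T$. We measure performance by the *gain* at equal average sampling rates,
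$$G(\tau):=1-\frac{J(\tau)}{J_{\rm per}(\mathbb E[\tau])}=1-\frac{2Q(\tau)}{n\,\mathbb E[\tau]^2}.$$

Let $\mathcal Y_t$ be the completed $\sigma$-field of the trigger's readings up to time $t$. We call $\tau$ *admissible* if $\{\tau<t\}\in\mathcal Y_t$ for all $t$. We consider two kinds of readings.

* *Continuous monitoring.* The trigger reads $\|v(s)\|_p$ at all times $s$. We write $G_p(n)$ for the supremum of $G(\tau)$ over admissible $\tau$. This class contains the rules in [4].
* *Discrete monitoring.* The trigger reads $\|v(jh)\|_p$ for $j=1,2,\dots$, and it may schedule events between readings. We write $G_p(n,m)$ for the supremum of $G(\tau)$ over all $h>0$ and admissible $\tau$ with $\mathbb E[\tau]\le mh$.

Brownian scaling preserves both classes and the gain, so we may normalize $\mathbb E[\tau]$.

Throughout, $w$ is a scalar Wiener process, $g$ is a standard normal variable, $\bar\Phi(x):=\mathbb P(g>x)$, and $\mathbb V$ denotes variance. The positive constants $c,C$ may change from line to line and never depend on $n$ or $m$.

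## III. Performance Analysis

We first relate the triggering problem to an estimation problem. We then treat continuous and discrete monitoring in turn.

### A. Preliminaries

The first lemma restates [4, Prop. 3] without the symmetry assumption made there.

**Lemma 1.** *Every stopping time with $0<\mathbb E[\tau]<\infty$ satisfies*
$$1-G(\tau)=\frac n{n+2}\left(1+\frac{\mathbb V[S(\tau)]}{\mathbb E[S(\tau)]^2}\right).$$

*Proof.* For $\sigma=\tau\wedge T$, Dynkin's formula gives $\mathbb E[S(\sigma)]=n\mathbb E[\sigma]$ and $\mathbb E[S(\sigma)^2]=2(n+2)Q(\sigma)$. Since $v(\sigma)$ is a conditional expectation of $v(\tau)$, Jensen's inequality and Fatou's lemma allow us to let $T\to\infty$. ∎

Hence $G(\tau)\le2/(n+2)$, with equality for the Euclidean rules $\theta_r:=\inf\{t:S(t)\ge r\}$.

Consider the martingale $M(t):=S(t)-nt$. For a $\sigma$-field $\mathcal G$, let
$$D_T(\mathcal G):=\mathbb E\big[\mathbb E[M(T)\mid\mathcal G]^2\big]$$
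be the part of $\mathbb V[S(T)]=2nT^2$ that $\mathcal G$ explains.

**Lemma 2.** *For each $\varepsilon\in(0,1/2]$, there are $c,C>0$ such that the following holds for $n\ge4$.*

*(a) If $\tau$ is a stopping time with $\mathbb E[\tau]=1$ and $\tau\wedge(1+\varepsilon)$ is $\mathcal G$-measurable, then*
$$G(\tau)\le \frac{D_{1+\varepsilon}(\mathcal G)}{n^2}+Ce^{-cn}.$$

*(b) If $\mathcal G$ is determined by $v$ on $[0,1]$, there is a $\mathcal G$-measurable $\tau\in[1,2]$ with*
$$G(\tau)\ge\frac{D_1(\mathcal G)}{(1+2\varepsilon)^2n^2}-Ce^{-cn}.$$

*Proof.* See Appendix A. ∎

For continuous monitoring, set $V_p(n):=D_1(\mathcal Y_1)$. Scaling gives $D_T(\mathcal Y_T)=T^2V_p(n)$. Letting $n\to\infty$ and then $\varepsilon\to0$ in Lemma 2 yields
$$G_p(n)=(1+o(1))\frac{V_p(n)}{n^2}\qquad\text{if }\liminf_{n\to\infty}V_p(n)>0.\tag{1}$$

### B. Continuous Monitoring

#### 1) Norms Without Performance Loss

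**Theorem 1.** *Let $n\ge2$.*

*(a) For $1<p<\infty$, the Euclidean rule $\theta_1$ is admissible, and thus $G_p(n)=2/(n+2)$.*

*(b) For $p\in\{1,\infty\}$, we have $G_p(n)<2/(n+2)$.*

*(c) The limit of $\frac n2G_1(n)$ as $n\to\infty$ exists and lies in $[\frac1{\pi-2},1)$.*

*Proof.* (a) Assume $p\ne2$. Let $\Omega$ be the open set on which $|x_1|,\dots,|x_n|$ are nonzero and distinct. Call $f\in C^1(\Omega)$ *observable* if $f(v(t))$ is $\mathcal Y_t$-measurable for each $t>0$.

If $f_1,f_2$ are observable, then $(\nabla f_1^\top\nabla f_2)(v(t))$ is $\mathcal Y_t$-measurable. To see this, let $\Delta_j$ denote the increment over $[t-j\delta,t-(j-1)\delta]$. For fixed $k$ and $\delta\to0$, the mean value theorem gives
$$\frac1{k\delta}\sum_{j=1}^k\Delta_jf_1(v)\,\Delta_jf_2(v)-\nabla f_1(v(t))^\top\Big(\frac1{k\delta}\sum_{j=1}^k\Delta_jv\,\Delta_jv^\top\Big)\nabla f_2(v(t))\to0$$
in probability. The law of the matrix in parentheses does not depend on $\delta$ and concentrates at the identity as $k\to\infty$. A diagonal sequence proves the assertion.

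Set $r_k:=2+k(p-2)$ and $\mu_k(x):=\sum_i|x_i|^{r_k}$. Then $\mu_1=\|x\|_p^p$ is observable, and
$$\nabla\mu_j^\top\nabla\mu_k=r_jr_k\,\mu_{j+k}.$$
At most one $r_k$ vanishes, and $r_1,r_2\ne0$. Thus $\mu_k$ is obtained from the pair $(1,k-1)$ if $r_{k-1}\ne0$, and from the pair $(2,k-2)$ otherwise. By induction, all $\mu_k$ with $k\ge1$ are observable.

Let $\mu:=(\mu_1,\dots,\mu_n)^\top$ and $H:=(\mu_{j+k})_{j,k=1}^n$. The matrix $A_{ki}:=x_i|x_i|^{k(p-2)}$ is a Vandermonde matrix with rescaled columns and is invertible on $\Omega$. Since $\mu=Ax$ and $H=AA^\top$,
$$\|x\|_2^2=\mu^\top H^{-1}\mu.$$
The continuous process $S$ is therefore adapted to $(\mathcal Y_t)$, so $\theta_1$ is admissible.

(b) Suppose that admissible rules satisfy $G(\tau_k)\to2/(n+2)$, and normalize $\mathbb E[S(\tau_k)]=1$. By Lemma 1, $S(\tau_k)\to1$ in $L^2$. For $\delta\in(0,1)$, this gives $\mathbb P(\tau_k<\theta_{1-\delta})\to0$. Doob's inequality for the submartingale $(S(t\wedge\tau_k)-1)_+$ gives
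$$\mathbb P(\tau_k\ge\theta_{1+\delta})\le\delta^{-1}\mathbb E[(S(\tau_k)-1)_+]\to0.$$
Since $r\mapsto\theta_r$ is almost surely continuous at $1$, we get $\tau_k\to\theta_1$ in probability. Hence $\theta_1$ is almost surely equal to a measurable function of the path $\|v(\cdot)\|_p$.

For $p\in\{1,\infty\}$, the norm equals a linear function $\ell$ on some open convex cone $K$. Choose $z\in K$ with $\|z\|_2=1$, and a small $y\neq0$ with $\ell(y)=0$ and $z^\top y\ge0$. After shortening $z$ slightly, we have $z,z+y\in K$ and $\|z\|_2<1<\|z+y\|_2$. Define
$$\tilde v(t):=v(t)+(1-|t-2|)_+\,y.$$
By the Cameron–Martin theorem, the laws of $v$ and $\tilde v$ are equivalent. The same measurable function therefore recovers $\theta_1(\tilde v)$ from $\|\tilde v(\cdot)\|_p$.

With positive probability, $v$ stays in the open unit ball on $[0,3]$ and in a prescribed small neighborhood of $z$ on $[1,3]$. On this event, the two norm signals coincide at all times, while $\theta_1(\tilde v)\le2$ and $\theta_1(v)>3$. This is a contradiction.

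(c) Revealing the $1$-norms of two blocks of coordinates separately can only increase the explained variance. By independence, $V_1(n+n')\le V_1(n)+V_1(n')$. Fekete's lemma shows that $V_1(n)/(2n)$ converges to its infimum.

If $V_1(2)=4$, then in dimension two $S(1)$ would be $\mathcal Y_1$-measurable. By scaling, $\theta_1$ would be admissible, contradicting (b). The infimum is thus below $1$. On the other hand, linear regression on $\|v(1)\|_1$ gives $V_1(n)/(2n)\ge\operatorname{Corr}(g^2,|g|)^2=1/(\pi-2)$. The claim follows from (1). ∎

#### 2) Maximum Norm

Write $Y(t):=\|v(t)\|_\infty$, and say that coordinate $i$ *leads* at time $t$ if $|v_i(t)|=Y(t)$. The maximum norm carries little information because few coordinates lead in a given period.

**Lemma 3.** *For $n\ge3$ and $k\ge1$, a given coordinate leads at some time in $[2^{-k},1]$ with probability at most $Ck\ln n/n$, where $C$ is absolute.*

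*Proof.* See Appendix B. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,*
$$c\,\frac{(\ln n)^3}{n^2}\le G_\infty(n)\le C\,\frac{(\ln n)^3}{n^2}.$$

*Proof.* Let $L:=\ln n$. By (1), it suffices to show $cL^3\le V_\infty(n)\le CL^3$.

*Upper bound.* Fix $k\ge1$. Set $s:=2^{-k}$ and $\xi_i:=v_i(2s)^2-v_i(s)^2-s$, so that $M(2s)-M(s)=\sum_i\xi_i$. Let $A_i$ be the event that $i$ leads somewhere in $[s,1]$, and let $I$ be the set of these leaders. Let $\mathcal H$ be generated by $v$ on $[0,s]$, the set $I$, and the paths $(v_i)_{i\in I}$ on $[0,1]$. Then $\mathcal Y_1\subset\mathcal H$ up to null sets.

For a fixed set $I_0$, the event $\{I=I_0\}$ is the intersection of an event depending only on $(v_i)_{i\in I_0}$ with the events
$$\Big\{|v_j|<\max_{i\in I_0}|v_i|\ \text{ on }[s,1]\Big\},\qquad j\notin I_0.$$
Given $\mathcal H$, the other coordinates thus continue from time $s$ as independent Wiener processes, each conditioned to stay strictly between $-Y$ and $Y$. In particular, the $\xi_i$ are conditionally independent. The variables $T_i:=\mathbb E[\xi_i\mid\mathcal H]$ therefore satisfy $\mathbb E[T_iT_j]=\mathbb E[\xi_i\xi_j]=0$ for $i\ne j$.

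Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $v$ up to time $s$ and on all coordinates except $i$. We have $T_i=\xi_i$ on $A_i$, and $T_i=\mathbb E_i[\xi_i\mathbf 1_{A_i^c}]/\mathbb P_i(A_i^c)$ on $A_i^c$. Since $\mathbb E_i[\xi_i]=0$, the Cauchy–Schwarz inequality for covariances gives
$$\mathbb E_i[\xi_i\mathbf 1_{A_i^c}]^2\le\mathbb E_i[\xi_i^2]\,\mathbb P_i(A_i)\,\mathbb P_i(A_i^c).$$
It follows that
$$\mathbb E[T_i^2]\le s^2\,\mathbb E[\mathbf 1_{A_i}X_i],\qquad X_i:=\frac{\xi_i^2+\mathbb E_i[\xi_i^2]}{s^2}.$$
Here $\mathbb E_i[\xi_i^2]=4sv_i(s)^2+2s^2$. The law of $\sqrt{X_i}$ thus has exponential tails and does not depend on $s$ or $n$. Truncating $X_i$ at a sufficiently large multiple of $L^2$ and using Lemma 3 yields
$$\mathbb E[\mathbf 1_{A_i}X_i]\le CL^2\,\mathbb P(A_i)+1/n\le CkL^3/n.$$
Hence $\|\mathbb E[M(2s)-M(s)\mid\mathcal Y_1]\|_{L^2}\le C2^{-k}\sqrt{kL^3}$. Summing over $k$ gives $V_\infty(n)\le CL^3$.

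*Lower bound.* Choose $\alpha$ with $2\bar\Phi(\alpha)=1/n$, so that $\alpha^2\sim2L$. Define
$$B(t):=\mathbf 1\{Y(t)>\alpha\sqrt t\},\qquad Z:=\int_{1/2}^1B(t)\,\mathrm dt.$$
The martingale property, scaling and independence give
$$\mathbb E[M(1)B(t)]=tn\Big(1-\frac1n\Big)^{n-1}\mathbb E\big[(g^2-1)\mathbf 1\{|g|>\alpha\}\big]\ge\frac{t(\alpha^2-1)}e.$$
Thus $\mathbb E[M(1)Z]\ge cL$.

For $1/2\le s\le t\le1$, let $q$ be the probability that both $w(s)/\sqrt s$ and $w(t)/\sqrt t$ exceed $\alpha$ in modulus. Their correlation is $r=\sqrt{s/t}$, and on this event their sum or difference exceeds $2\alpha$ in modulus. Using $\bar\Phi(b)\le\bar\Phi(a)e^{-(b^2-a^2)/2}$ for $b\ge a\ge0$, together with $\frac{1-r}{1+r}\ge\frac{t-s}4$, we obtain
$$q\le4\bar\Phi\Big(\alpha\sqrt{2/(1+r)}\Big)\le\frac2n\,e^{-\alpha^2(t-s)/8}.$$
Consequently,
$$\operatorname{Cov}(B(s),B(t))=\Big(1-\frac2n+q\Big)^n-\Big(1-\frac1n\Big)^{2n}\le nq\le2e^{-\alpha^2(t-s)/8},$$
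and $\mathbb V[Z]\le16/\alpha^2$. We conclude that
$$V_\infty(n)\ge D_1(\sigma(Z))\ge\mathbb E[M(1)Z]^2/\mathbb V[Z]\ge cL^3.\qquad∎$$

*Remark 1.* By Lemma 2(b), the optimal order is attained by a rule that depends only on $Z$. Each coordinate needs one comparator with threshold $\alpha\sqrt t$. A timer records how long at least one comparator is active during $[1/2,1]$, and this duration determines the event time.

### C. Discrete Monitoring

The reconstruction in Theorem 1(a) uses arbitrarily fine increments of the norm signal. We now show that fast monitoring is necessary for any rule. For $2\le p<\infty$, define
$$\beta_k(p):=\sqrt{\frac2{(2k)!}}\prod_{l=1}^{k-1}(p-2l),\qquad W_p(\omega):=\sum_{k\ge1}\beta_k(p)^2\,\frac{k(1+\omega^2)}{k^2+\omega^2},$$
$$\eta_p:=\exp\left(-\frac1\pi\int_{\mathbb R}\frac{\ln W_p(\omega)}{1+\omega^2}\,\mathrm d\omega\right).\tag{2}$$
The first two terms give $W_p\ge1+(p-2)^2/24$, so $\eta_p<1$ for $p>2$.

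The constant $\eta_p$ comes from a linear filtering problem for a single coordinate. Let $\mathcal L_p$ be the closed linear span in $L^2$ of the variables $|w(t)|^p-\mathbb E[|w(t)|^p]$, $0<t\le1$. Let $\xi:=(w(1)^2-1)/\sqrt2$, and let $\zeta_p$ be the component of $\xi$ orthogonal to $\mathcal L_p$. We call a functional of $w$ on $[0,1]$ *polynomial* if it lies in a finite sum of Wiener chaoses.

**Lemma 4.** *Let $2<p<\infty$.*

*(a) We have $\mathbb E[\zeta_p^2]=1-\eta_p$.*

*(b) The variable $\zeta_p$ is an $L^2$-limit of centered polynomial functionals orthogonal to $\mathcal L_p$.*

*(c) The variable $\zeta_p$ is not orthogonal to $\mathcal L_{2p-2}$.*

*Proof.* See Appendix C. ∎

Let $\mathcal G_m$ be generated by $\|v(j/m)\|_p$, $j=1,\dots,m$. The next lemma concerns sums over the coordinates that a linear filter cannot detect. Their variance has order $n$, but any processing of $m$ readings explains only $O(m)$ of it.

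**Lemma 5.** *Let $2<p<\infty$, and let $\zeta$ be a centered polynomial functional orthogonal to $\mathcal L_p$. There are $C$ and $n_0$, depending only on $p$ and $\zeta$, such that*
$$\mathbb E\Big[\mathbb E\Big[\sum_{i=1}^n\zeta(v_i)\,\Big|\,\mathcal G_m\Big]^2\Big]\le Cm\qquad\text{for all }m\ge1,\ n\ge n_0.$$

*Proof.* See Appendix D. ∎

**Theorem 3.** *Fix $2<p<\infty$, and let $m=m(n)\to\infty$ as $n\to\infty$.*

*(a) If $m/n\to0$, then $\frac n2G_p(n,m)\to\eta_p$.*

*(b) If $\liminf m/n>0$, then $\liminf\frac n2G_p(n,m)>\eta_p$.*

*Proof.* *Upper bound in (a).* Take an admissible rule with $\mathbb E[\tau]=1$, so that $h\ge1/m$. Up to time $T:=1+\varepsilon$, it makes $m':=\lfloor T/h\rfloor\le2m$ readings. The martingale property and scaling give $D_T(\mathcal Y_T)\le T^2D_1(\mathcal G_{m'})$, where $\mathcal G_0$ is trivial.

We have $M(1)=\sqrt2\sum_i\xi(v_i)$. For every $\zeta$ as in Lemma 5, the triangle inequality therefore yields
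$$\sqrt{D_1(\mathcal G_{m'})/(2n)}\le\|\xi-\zeta\|_{L^2}+C\sqrt{m/n}.$$
Lemma 2(a) now gives $\limsup\frac n2G_p(n,m)\le(1+\varepsilon)^2\|\xi-\zeta\|_{L^2}^2$. Let $\varepsilon\to0$ and $\zeta\to\zeta_p$, as permitted by Lemma 4(b). By Lemma 4(a), the right-hand side tends to $\eta_p$.

*Lower bound in (a).* Applying Lemma 2(b) to $\mathcal G_{\lfloor m/2\rfloor}$ produces an admissible rule with $h=1/\lfloor m/2\rfloor$ and $\tau\le2\le mh$. After renaming $\lfloor m/2\rfloor$ as $m$, it suffices in both (a) and (b) to bound $D_1(\mathcal G_m)/(2n)$ from below. For every $\mathcal G_m$-measurable $Z$,
$$\frac{D_1(\mathcal G_m)}{2n}\ge1-\frac1n\,\mathbb E\Big[\Big(\sum_i\xi(v_i)-Z\Big)^2\Big].\tag{3}$$
The map $t\mapsto|w(t)|^p$ is $L^2$-continuous. Hence there are centered linear combinations $\ell_m$ of the variables $|w(j/m)|^p$ with $\ell_m\to\xi-\zeta_p$ in $L^2$. The sum $Z=\sum_i\ell_m(v_i)$ is $\mathcal G_m$-measurable, and with this choice the right-hand side of (3) tends to $\eta_p$.

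*Part (b).* By Lemma 4(c) and continuity, there is a $t_*\le1$ such that
$$\Gamma:=p^2\int_0^{t_*}|w(t)|^{2p-2}\,\mathrm dt\qquad\text{satisfies}\qquad\mathbb E[\zeta_p\Gamma]\ne0.$$
Let $h=1/m$, and let $e_j(w)$ be the increment of $|w(t)|^p-\mathbb E[|w(t)|^p]$ over $[(j-1)h,jh]$. In the following sums, $j,l\le t_*m$.

Itô's formula gives $\|e_j\|_{L^8}\le C\sqrt h$. It also shows that the conditional mean of $e_l$, given the path up to time $(l-1)h$, has $L^2$-norm at most $Ch$. Thus $|\mathbb E[e_je_l]|\le Ch^{3/2}$ for $j\ne l$. Moreover, $\Gamma_m:=\sum_je_j^2$ converges in probability to the quadratic variation $\Gamma$. It is bounded in $L^4$, so it also converges in $L^2$.

The realized variance
$$R:=\sum_j\Big(\sum_ie_j(v_i)\Big)^2=\sum_i\Gamma_m(v_i)+R',\qquad R':=\sum_{i\ne i'}\sum_je_j(v_i)e_j(v_{i'}),$$
is $\mathcal G_m$-measurable. The term $R'$ is orthogonal to every square-integrable function of a single coordinate, and
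$$\mathbb E[R'^2]=2n(n-1)\sum_{j,l}\mathbb E[e_je_l]^2\le Cn^2/m.$$
Taking $Z=\sum_i\ell_m(v_i)+\lambda(R-\mathbb E[R])$ in (3), with fixed $\lambda$, gives
$$\frac{D_1(\mathcal G_m)}{2n}\ge\eta_p+2\lambda\,\mathbb E[\zeta_p\Gamma]-C\lambda^2\Big(1+\frac nm\Big)-o(1).$$
Since $n/m$ is bounded, a small $\lambda$ of the appropriate sign proves (b). ∎

*Remark 2.* Since $G_p(n,m)$ is nondecreasing in $m$, the upper bound in Theorem 3(a) also holds when $m=o(n)$ does not tend to infinity.

## IV. Examples

For even $p$, the function $W_p$ is rational. We can then evaluate (2) by factorization, using $\frac1\pi\int_{\mathbb R}\frac{\ln(a^2+\omega^2)}{1+\omega^2}\,\mathrm d\omega=2\ln(1+a)$ for $a\ge0$. For example,
$$W_4(\omega)=\frac{14+5\omega^2}{3(4+\omega^2)},\qquad\eta_4=\frac{19-2\sqrt{70}}3.$$
For comparison, Lemma 2(b) and linear regression show that a single reading already secures the share $\operatorname{Corr}(g^2,|g|^p)^2=1/\sum_k\beta_k(p)^2$. The table lists the resulting asymptotic shares of the Euclidean gain.

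| $p$ | Achieved with one reading | Optimum for $m\to\infty$, $m=o(n)$ | Optimum with continuous monitoring |
|---|---|---|---|
| $4$ | $3/4=0.75$ | $\approx0.76$ | $1$ |
| $6$ | $45/113\approx0.40$ | $\approx0.42$ | $1$ |
| $8$ | $7/40=0.175$ | $\approx0.20$ | $1$ |

In these cases, passing from one reading to any sublinear number adds at most about two percentage points. A further improvement requires a number of readings at least proportional to the dimension.

## V. Conclusion

We have studied how far the norm dependence found in [4] extends beyond constant thresholds. Under continuous noise-free monitoring and for $n\ge2$, it persists exactly for $p=1$ and $p=\infty$. For the maximum norm, the optimal gain has order $(\ln n)^3/n^2$. With $o(n)$ equidistant readings per mean inter-event time, the dependence persists for every fixed $2<p<\infty$, and (2) gives the sharp asymptotic bound.

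The constant in Theorem 2, the limit in Theorem 1(c), and discrete monitoring for $p<2$ remain open. Our results do not decide the conjecture in [4] that the performance of constant thresholds is monotone in $p>2$.

## Appendix

### A. Proof of Lemma 2

For a stopping time $\sigma\le T$, the martingale property gives $\mathbb E[\mathbf 1\{\sigma>t\}M(t)]=\mathbb E[\mathbf 1\{\sigma>t\}M(T)]$ for $t\le T$. Integrating over $t$ yields
$$\tfrac2nQ(\sigma)=\mathbb E[\sigma^2]+\tfrac2n\mathbb E[\sigma M(T)].\tag{4}$$

(a) Set $T:=1+\varepsilon$, $\sigma:=\tau\wedge T$ and $d:=\mathbb E[M(T)\mid\mathcal G]/n$. Let $\rho:=2\int_T^\infty\mathbb P(S(t)<n)\,\mathrm dt$. By (4) and $\mathbb E[d]=0$,
$$\begin{aligned}-G(\tau)&=1+\frac2n\,\mathbb E\Big[\int_0^\tau(S(t)-n)\,\mathrm dt\Big]\ \ge\ 1+\frac2nQ(\sigma)-2\mathbb E[\sigma]-\rho\\&=\mathbb E[(\sigma-1)^2+2(\sigma-1)d]-\rho\ \ge\ -\mathbb E[d^2]-\rho.\end{aligned}$$
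The Chernoff bound $\mathbb P(S(t)<n)\le(t^{-1}e^{1-1/t})^{n/2}$ for $t>1$ shows that $\rho\le Ce^{-cn}$ for $n\ge4$.

(b) Set $d:=\mathbb E[M(1)\mid\mathcal G]/n$, let $\bar d$ be $d$ clipped to $[-\varepsilon,\varepsilon]$, and take $\tau:=1+\varepsilon-\bar d$. This time is known at time $1$. Hence (4) and $d\bar d\ge\bar d^2$ give
$$\mathbb E[\tau]^2G(\tau)=2\mathbb E[d\bar d]-\mathbb V[\bar d]\ge\mathbb E[\bar d^2]=\mathbb E[d^2]-\mathbb E[(d^2-\varepsilon^2)_+].$$
By Jensen's inequality and chi-square tail bounds, the last expectation is at most $\mathbb E[(M(1)^2/n^2-\varepsilon^2)_+]\le Ce^{-cn}$. Finally, $1\le\mathbb E[\tau]\le1+2\varepsilon$. ∎

### B. Proof of Lemma 3

Let $L:=\ln n\ge1$. We can cover $[2^{-k},1]$ by $\lceil kL\rceil$ intervals of the form $[t,(1+1/L)t]$. By scaling, it suffices to bound the probability of leading in $[1,1+1/L]$ by $C/n$.

Let $U$ and $\underline U$ be the maximum and minimum of $|w|$ on this interval. The reflection principle gives, for $a\ge0$,
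$$\mathbb P(U>a)\le4\bar\Phi\big(a/\sqrt{1+1/L}\big),$$
$$\mathbb P(\underline U>a)\ge2\bar\Phi(a+L^{-1/2})\,\mathbb P(|g|<1)\ge\bar\Phi(a+L^{-1/2}).$$
For $a\le2\sqrt L$, the two arguments of $\bar\Phi$ differ by at most $2/\sqrt L$. Between them, $-(\ln\bar\Phi)'(x)\le x+1\le4\sqrt L$. In this range, we therefore have $\mathbb P(\underline U>a)\ge c_0\,\mathbb P(U>a)$ with $c_0=e^{-8}/4$. Also, $\mathbb P(U>2\sqrt L)\le2/n$.

If a coordinate leads, the minima of all other coordinates are at most its maximum. Conditioning on this maximum, whose distribution is continuous, bounds the probability by
$$\int_0^1(1-c_0y)^{n-1}\,\mathrm dy+\frac2n\le\frac Cn.\qquad∎$$

### C. Proof of Lemma 4

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and set $U_k(t):=\mathrm{He}_{2k}(w(t)/\sqrt t)/\sqrt{(2k)!}$. We have
$$\mathbb E[|g|^p\,\mathrm{He}_{2k}(g)]=\mathbb E[|g|^p]\prod_{l=0}^{k-1}(p-2l).$$
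The centered variable $|w(t)|^p$ is thus a positive multiple of $\sum_k\beta_k(p)U_k(t)$. Furthermore, $\sum_kk\beta_k(p)^2<\infty$, because the derivative of $|x|^p$ is square-integrable under the Gaussian measure.

Let $\kappa(\mathrm d\omega):=\mathrm d\omega/(\pi(1+\omega^2))$ and $\lambda_k(\omega):=k(1+\omega^2)/(k^2+\omega^2)$. Processes $U_k$ with different indices are uncorrelated, and for $s\le t$,
$$\mathbb E[U_k(s)U_k(t)]=(s/t)^k=\int(s/t)^{\mathrm i\omega}\lambda_k(\omega)\,\kappa(\mathrm d\omega).$$

The map $z\mapsto(z-1)/(z+1)$ sends the right half-plane to the unit disk. It sends $\kappa$, placed on the axis $z=\mathrm i\omega$, to the uniform measure on the circle. Let $H^1$ and $H^2$ be the Hardy spaces of the disk, transferred by this map.

The functions $z\mapsto t^z$, $0<t\le1$, span a dense subspace of $H^2$. Indeed, $\int_0^1t^z(-\ln t)^j\,\mathrm dt=j!\,(z+1)^{-j-1}$, so their closed span contains all polynomials in $(z-1)/(z+1)$. Denote their closed real span by $H^2_{\mathbb R}$.

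Define $\Lambda_p(t^z):=\sum_k\beta_k(p)U_k(t)$ and extend linearly. For $p,q\ge2$, the function $W_{p,q}:=\sum_k\beta_k(p)\beta_k(q)\lambda_k$ is bounded, and
$$\mathbb E[\Lambda_p\phi\,\Lambda_q\chi]=\int\phi\bar\chi\,W_{p,q}\,\mathrm d\kappa,\qquad\mathbb E[\xi\,\Lambda_q\chi]=\chi(1)=\int\bar\chi\,\mathrm d\kappa.\tag{5}$$
Since $W_{p,p}=W_p$ is bounded and at least $1$, the map $\Lambda_p$ extends to an isomorphism $H^2_{\mathbb R}\to\mathcal L_p$.

(a) By (5), the projection of $\xi$ onto $\mathcal L_p$ has squared norm $\sup_\chi\chi(1)^2/\int|\chi|^2W_p\,\mathrm d\kappa$. Szegő's theorem [12, Ch. 4] states, for an integrable weight $W\ge0$, that
$$\inf_{\chi(1)=1}\int|\chi|^2W\,\mathrm d\kappa=\exp\int\ln W\,\mathrm d\kappa,$$
where $\chi$ ranges over the polynomials in $(z-1)/(z+1)$. As $W_p$ is even, real coefficients suffice. The supremum therefore equals $\eta_p$, and $\mathbb E[\xi^2]=1$ gives the claim.

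(b) Let $\rho_N$ be the part of $\zeta_p$ in the chaoses of order above $N$. By the Riesz representation theorem, there is a $\phi_N\in H^2_{\mathbb R}$ with norm at most $C\|\rho_N\|_{L^2}$ such that
$$\mathbb E[\rho_N\Lambda_p\chi]=\int\phi_N\bar\chi\,\mathrm d\kappa\qquad\text{for all }\chi\in H^2_{\mathbb R}.$$
Since $W_{2,p}=1$, the right-hand side equals $\mathbb E[\Lambda_2\phi_N\,\Lambda_p\chi]$. The variable $\Lambda_2\phi_N$ lies in the second chaos. Hence $\zeta_p-\rho_N+\Lambda_2\phi_N$ is centered, polynomial and orthogonal to $\mathcal L_p$. It tends to $\zeta_p$ as $N\to\infty$.

(c) Write $\xi-\zeta_p=\Lambda_p\phi$, so that $\phi(1)=\eta_p>0$. Suppose that $\zeta_p\perp\mathcal L_q$. By (5), $1-\phi W_{p,q}$ is orthogonal to $H^2$. Equivalently, $\bar\phi W_{p,q}$ is the boundary function of an element of $H^2$ with value $1$ at $z=1$.

The real function $|\phi|^2W_{p,q}$ thus belongs to $H^1$. It is therefore constant, with value $\phi(1)$. The same argument applies to $q=p$, and so $W_{p,q}=W_p$. Both functions are meromorphic in $\omega$. Their residues at $2\mathrm i$ give $\beta_2(p)\beta_2(q)=\beta_2(p)^2$. Since $\beta_2(p)=(p-2)/\sqrt{12}\neq0$, we obtain $q=p$. This excludes $q=2p-2$. ∎

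### D. Proof of Lemma 5

We write the sum as a Gaussian divergence. We then replace its vector field by a much smaller one that has the same effect on all readings.

*Step 1: One coordinate.* Let $h:=1/m$, $f(x):=|x|^p$ and $g_j:=(w(jh)-w((j-1)h))/\sqrt h$. The conditional expectation $\bar\zeta$ of $\zeta$ given $g_1,\dots,g_m$ is a centered polynomial, whose degree is bounded independently of $m$.

Group its Hermite expansion by the largest index $j$ that occurs in each term, and use $\mathrm{He}_k(x)=x\,\mathrm{He}_{k-1}(x)-\mathrm{He}_{k-1}'(x)$. With $\partial_j=\partial/\partial g_j$, this gives
$$\bar\zeta=\sum_j(g_ja_j-\partial_ja_j),\qquad\sum_j\mathbb E[a_j^2]\le\mathbb E[\zeta^2],$$
where $a_j$ is a polynomial of bounded degree in $g_1,\dots,g_j$. Set $\psi_j:=\sqrt h\sum_{l\le j}a_l$. Gaussian integration by parts and the orthogonality assumption yield
$$\mathbb E[f'(w(jh))\,\psi_j]=\mathbb E[f(w(jh))\,\zeta]=0.\tag{6}$$

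For the rest of the proof, $X=O(a)$ means that, for each finite $r$, we have $\|X\|_{L^r}\le C_ra$ for all sufficiently large $n$, uniformly in $j$ and $m$. Vectors and matrices are measured in the Euclidean and Frobenius norms, and $\Delta X_j:=X_j-X_{j-1}$. By Hölder's inequality, such bounds can be multiplied.

Gaussian polynomials of degree at most $N$ satisfy $\|\partial_jX\|_{L^2}\le\sqrt N\|X\|_{L^2}$ and $\|X\|_{L^r}\le C_{r,N}\|X\|_{L^2}$, regardless of the number of variables [13, Ch. 5]. Together with the Cauchy–Schwarz inequality, this gives
$$\psi_j=O(\sqrt{jh}),\qquad\Delta\psi_j=O(\sqrt h),\qquad\partial_j\psi_j=O(\sqrt h).\tag{7}$$

*Step 2: Replacing the vector field.* Let $\mathbf g_j,\Psi_j\in\mathbb R^n$ collect the copies of $g_j,\psi_j$ for the coordinates $v_1,\dots,v_n$. Set
$$z_j:=v(jh)/\sqrt{jh},\qquad y_j:=(f'(z_{j,i}))_{i=1}^n,\qquad F:=(\|z_j\|_p^p)_{j=1}^m.$$
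The vector $F$ generates $\mathcal G_m$. For vector fields $\Theta_j$ depending on $\mathbf g_1,\dots,\mathbf g_j$, with $\Theta_0=0$, define
$$\mathcal I(\Theta):=h^{-1/2}\sum_{j=1}^m\big(\mathbf g_j^\top\Delta\Theta_j-\operatorname{div}_j\Delta\Theta_j\big).$$
Here and below, $\operatorname{div}_j$ and $\nabla_j$ act on $\mathbf g_j$. By Step 1, $\mathcal I(\Psi)=\sum_i\bar\zeta(v_i)$.

We have $\nabla_lF_j=y_j/\sqrt j$ for $l\le j$, and $\nabla_lF_j=0$ otherwise. For smooth compactly supported $\gamma$ and fields in the Gaussian Sobolev space $W^{1,2}$, integration by parts gives
$$\mathbb E[\gamma(F)\,\mathcal I(\Theta)]=\sum_{j=1}^m(jh)^{-1/2}\,\mathbb E\Big[\frac{\partial\gamma}{\partial F_j}(F)\;y_j^\top\Theta_j\Big].\tag{8}$$
Only the component of $\Theta_j$ along $y_j$ enters (8). We therefore choose
$$\Theta_j:=c_jy_j,\qquad c_j:=b_j/q_j,\qquad b_j:=y_j^\top\Psi_j,\qquad q_j:=\|y_j\|_2^2.$$
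This field is $C^1$ outside a subspace of codimension $n\ge2$. By the estimates in Step 3, it and its first derivatives are square-integrable for large $n$, so (8) applies. Since $y_j^\top\Theta_j=y_j^\top\Psi_j$, we obtain
$$\mathbb E\Big[\sum_i\zeta(v_i)\,\Big|\,\mathcal G_m\Big]=\mathbb E[\mathcal I(\Psi)\mid\mathcal G_m]=\mathbb E[\mathcal I(\Theta)\mid\mathcal G_m].\tag{9}$$

The summands of $\mathcal I(\Theta)$ are martingale differences. Moreover, a vector field $X$ of a standard Gaussian vector $\mathbf g$ satisfies
$$\mathbb E[(\mathbf g^\top X-\operatorname{div}X)^2]=\mathbb E[\|X\|_2^2+\operatorname{tr}((\nabla X)^2)].$$
It follows that
$$\mathbb E[\mathcal I(\Theta)^2]\le\frac1h\sum_{j=1}^m\mathbb E\big[\|\Delta\Theta_j\|_2^2+\|\nabla_j\Theta_j\|_{\rm F}^2\big].\tag{10}$$

*Step 3: Moment estimates.* Since $p>2$, the function $f''$ is continuous and grows polynomially. For $j\ge2$, each entry of $\Delta z_j$ has variance at most $2/j$. The entries of $y_j$ are thus $O(1)$, while those of $\Delta y_j$ and of the diagonal matrix $\nabla_jy_j$ are $O(j^{-1/2})$. Hence
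$$y_j=O(\sqrt n),\qquad\Delta y_j,\ \nabla_jy_j,\ \nabla_jq_j=O(\sqrt{n/j}),\qquad\Delta q_j=O(n/\sqrt j).$$
The power mean inequality gives $q_j\ge p^2n(\|z_j\|_2^2/n)^{p-1}$. The negative moments of the chi-square distribution then yield $1/q_j=O(1/n)$.

By (6), both $b_j$ and $\Delta b_j$ are sums of $n$ independent *centered* variables. By (7), their summands are $O(\sqrt{jh})$ and $O(\sqrt h)$, respectively, and the entries of $\nabla_jb_j$ are $O(\sqrt h)$. Applying the Marcinkiewicz–Zygmund inequality to the two sums, we find
$$b_j=O(\sqrt{njh}),\qquad\Delta b_j,\ \nabla_jb_j=O(\sqrt{nh}).$$
Therefore $c_j=O(\sqrt{jh/n})$, and
$$\Delta c_j=\frac{\Delta b_j-c_{j-1}\Delta q_j}{q_j}=O(\sqrt{h/n}),\qquad\nabla_jc_j=\frac{\nabla_jb_j-c_j\nabla_jq_j}{q_j}=O(\sqrt{h/n}).$$
This yields
$$\Delta\Theta_j=\Delta c_j\,y_j+c_{j-1}\Delta y_j=O(\sqrt h),\qquad\nabla_j\Theta_j=y_j(\nabla_jc_j)^\top+c_j\nabla_jy_j=O(\sqrt h).$$
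For $j=1$, the derivative bound is unchanged, and $\Delta\Theta_1=c_1y_1=O(\sqrt h)$ holds directly.

Only finitely many moments are needed to bound (10), so one threshold $n_0$ suffices. Each expectation in (10) is at most $Ch$, which gives $\mathbb E[\mathcal I(\Theta)^2]\le Cm$. The claim follows from (9). ∎

## References

[1] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decision and Control*, 2002.

[2] T. Henningsson, "Stochastic event-based control and estimation," Ph.D. dissertation, Lund University, 2012.

[3] A. Goldenshluger and L. Mirkin, "On minimum-variance event-triggered control," *IEEE Control Systems Letters*, vol. 1, no. 1, 2017.

[4] D. Meister and F. Allgöwer, "Performance implications of different $p$-norms in level-triggered sampling," arXiv:2309.03804, 2023.

[5] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Analysis: Hybrid Systems*, art. 101494, 2024.

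[6] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Automatic Control*, vol. 60, no. 7, 2015.

[7] D. J. Antunes and B. Asadi Khashooei, "Consistent dynamic event-triggered policies for linear quadratic control," *IEEE Trans. Control of Network Systems*, vol. 5, no. 3, 2018.

[8] M. Yor, "Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$," *Séminaire de Probabilités*, vol. 13, 1979.

[9] A. Goswami and B. V. Rao, "On filtrations of Brownian polynomials," *Séminaire de Probabilités*, vol. 25, pp. 349–353, 1991.

[10] G. Last and I. Molchanov, "Poisson hulls," arXiv:2212.02150, 2022.

[11] E. Gobet, "Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach," *Bernoulli*, vol. 7, no. 6, 2001.

[12] K. Hoffman, *Banach Spaces of Analytic Functions*. Prentice-Hall, 1962.

[13] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
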